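\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\bL}{\bar{L}}
\newcommand{\DP}{\mbox{DP-SUB}}
\newcommand{\Search}{\mbox{\sc Search}}
\newcommand{\Local}{\mbox{\sc Local}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{\Large Polynomial Time Approximations for Submodular Maximization\\
over Sequential Dynamic Programs with Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solutions of a sequential dynamic program are the source--sink paths of a directed acyclic graph. Maximizing a submodular function over these paths captures knapsack, routing and finite-state constraints. A logarithmic approximation has been known since 2005, but it takes quasi-polynomial time.

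In this paper we obtain nearly the same ratio in time polynomial in the size of the graph. For every fixed $\eps>0$ we give a deterministic $\Omega(1/\log^{1+\eps}k)$-approximation for non-negative monotone functions, where $k$ is the number of elements in an optimal solution. A randomized version handles non-negative non-monotone functions, provided that elements on the path may be discarded. The ratio is preserved under one knapsack constraint. It is also preserved under any fixed number of them, if the costs and budgets are polynomially bounded integers or if the budgets may be exceeded by a factor $1+\eps$. As consequences, we get the same ratio in polynomial time for monotone submodular orienteering in directed graphs, and an $O(\log^{2+\eps}g)$-approximation for edge-weighted group Steiner tree with $g$ groups in general undirected graphs.

We also show that, for monotone functions and programs with a fixed number $w$ of states per stage and no budgets, the best polynomial time ratio in the value oracle model lies between $1/(w+1)$ and $4/(w+3)$.
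\end{abstract}

\section{Introduction}

A set function $f$ on a finite universe $U$ is {\em submodular} if it has diminishing returns, that is,
\[
f(S\cup\{i\})-f(S)\ \ge\ f(T\cup\{i\})-f(T)\qquad\mbox{for all } S\subseteq T\subseteq U \mbox{ and } i\notin T .
\]
It is {\em monotone} if adding elements never lowers its value. Coverage functions are the standard monotone examples, and cut functions the standard non-monotone ones. Throughout, $f$ is non-negative and is given by a value oracle.

Kulik, Shachnai and Tamir \cite{KST} showed that, under a fixed number of knapsack constraints, maximizing $f$ is essentially as easy as solving the continuous relaxation. They state their rounding theorem for a generalized problem, in which the solution must also belong to a given hereditary family. The theorem applies when the solution can be drawn in independent pieces. The next natural case is a family in which each decision depends on the earlier ones through a {\em state}, as in a dynamic program.

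We therefore consider the following problem, which we call $\DP$. We are given a directed acyclic graph $G$ with $N$ arcs, a source and a sink. Each arc carries at most one element of $U$, and the same element may appear on many arcs. Each arc also has a non-negative $d$-dimensional cost vector, and there is a budget vector $\bL$. A {\em solution} is a source--sink path $P$ together with a subset $S$ of the set $U(P)$ of elements on $P$. It is {\em feasible} if the cost of $P$ is at most $\bL$. The goal is to maximize $f(S)$. For monotone $f$ we may take $S=U(P)$, so the constraint described by $G$ need not be hereditary.

The problem of \cite{KST} is the case where $G$ is a sequence of pairs of parallel arcs, one for taking an element and one for skipping it. Another special case is {\em submodular orienteering}, where we seek a walk of bounded length in a directed graph that maximizes $f$ on the visited vertices.

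The continuous relaxation is of little use for $\DP$. Suppose that $G$ consists of $m$ disjoint paths with $m$ elements each, and that $f$ counts the paths that a set meets. Then the optimum is $1$, while sampling each element with probability $1/m$ gives at least $(1-e^{-1})m$.

The main known tool is the {\em recursive greedy} algorithm of Chekuri and P\'al \cite{CP}. It guesses the middle vertex of an optimal path, solves the first half, and then solves the second half given the first. This yields the ratio $\Omega(1/\log k)$ in time $N^{O(\log k)}$, where $k$ is the size of an optimal solution. Ishihata et al.\ \cite{IMR} used it to obtain a logarithmic ratio for constraints written in monadic second-order logic on graphs of bounded treewidth. To our knowledge, it has remained open whether a polylogarithmic ratio for $\DP$, or for directed submodular orienteering, can be obtained in polynomial time.

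In undirected graphs, polylogarithmic ratios are available in polynomial time through tree embeddings \cite{GKR,CZ,CEK}. For group Steiner tree with $n$ vertices and $g$ groups, this approach gives $O(\log^2 n\log g)$ \cite{GKR,FRT}. The factor $O(\log^2 g)$ is achievable in quasi-polynomial time \cite{CP}. Halperin and Krauthgamer \cite{HK} ruled out $\log^{2-\eps}g$, unless NP has quasi-polynomial Las Vegas algorithms.

\subsection{Our Results}

All logarithms are to base $2$. For an integer $a\ge1$, let
\[
\rho_a(k)=(\log 4k)^{1+1/a}.
\]
Our main result (Theorem~\ref{thm:main}) is an $\Omega(1/\rho_a(k))$-approximation for $\DP$ without budgets that runs in time $N^{O(a)}$. It is deterministic for monotone functions and randomized otherwise. Choosing $a=\lceil\log\log 4N\rceil$ gives the ratio of \cite{CP}, up to a constant, in time $N^{O(\log\log N)}$. The exponent of $\log k$ is nearly optimal, since polynomially many queries cannot give a ratio better than $O(\log\log k/\log k)$ (Theorem~\ref{thm:lower}).

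In Section~\ref{sec:knap} we add knapsack constraints. One budget can be kept exactly, for arbitrary costs. Any fixed number of budgets can be kept exactly in pseudo-polynomial time, or up to a factor $1+\eps$ in polynomial time. If costs are charged to the chosen elements, as in \cite{KST}, then any fixed number of budgets can be kept exactly in polynomial time. We derive polynomial time algorithms for directed orienteering with a monotone objective, with ratio $\Omega(1/\log^{1+\eps}k)$, and for edge-weighted group Steiner tree and asymmetric group TSP, with factor $O(\log^{2+\eps}g)$.

In Section~\ref{sec:width} we consider monotone functions on programs with a fixed number $w$ of states per stage and no budgets. Here the ratio does not depend on the length of the program. We achieve $1/(w+1)-\eps$ and show that $4/(w+3)+\eps$ requires super-polynomially many queries.

Several ingredients come from earlier work. The recursion follows \cite{CP}, and the table that we fill at each level is a greedy dynamic program in the sense of Mizrachi et al.\ \cite{MSSU}. Reaching polynomial time through a recursion of depth about $\log k/\log\log k$ appears, for trees, in \cite{CEK}. Random shifts and portals are familiar from Arora's scheme \cite{Ar}. Telescoping logarithms of volume ratios are familiar from graph decompositions \cite{Se,FRT}. The new step is Theorem~\ref{thm:structure}. It shows that, in every acyclic graph, a constant fraction of any path can be recovered while guessing only $O(a\log N)$ bits along each branch of the recursion.

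\subsection{Recent Developments}

For a fixed number of knapsack constraints alone, the optimal ratios are now determined. The monotone ratio is $1-e^{-1}$, up to $\eps$ \cite{KST}. The non-monotone ratio was raised to $4/9-\eps$ by Aggarwal and Lu \cite{AL}, and its optimal value was characterized by Chen et al.\ \cite{CGLSZ}. For general dynamic programs, Bamas, Li and Rohwedder \cite{BLR} showed how to satisfy many additional packing constraints approximately. They lose a polylogarithmic factor in quasi-polynomial time, or a factor $N^{\eps}$ in polynomial time.

\section{Maximizing Submodular Functions over Paths}
\label{sec:main}

In this section we solve $\DP$ without budgets.

\subsection{Preliminaries}

\paragraph{Notation:}
For $X,S\subseteq U$ we write $f_X(S)=f(X\cup S)-f(X)$. We delete all arcs that lie on no source--sink path. We then add an arc $\bot$ before the source and an arc $\top$ after the sink, neither carrying an element. We keep the letter $N$ for the number of arcs.

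For arcs $u,v$, write $u\preceq v$ if $u=v$ or some path uses $u$ before $v$. This is a partial order, and every chain in it extends to a source--sink path. For $s\preceq t$, the {\em interval} $[s,t]$ is the set of arcs $v$ with $s\preceq v\preceq t$. We write $U(v)$ for the set, of size at most one, carried by the arc $v$.

A set of elements is {\em achievable} in $[s,t]$ if all its elements are carried by a single chain in $[s,t]$. If $S$ is achievable in $[s,u]$ and $R$ is achievable in $[u,t]$, then $S\cup R$ is achievable in $[s,t]$. Our procedures store a witnessing chain with every set.

\paragraph{Overview:}
Recursive greedy is slow because it guesses an exact point of the optimal path at each level, which takes $\log N$ bits per level. We instead give up a short stretch of the optimal path at each cut. Any arc that lies between the two ends of this stretch can then serve as the cut point, whether or not it is on the optimal path. If these arcs form a $2^{-j}$ fraction of the current interval, then one of them can be specified with about $j$ bits.

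The guess at a given level may still be expensive. However, the stretch that we give up at one level has the length of a whole subproblem a few levels further down. Hence, on average over the path, the costs of the guesses telescope.

The stretches must be short enough for the total loss to be bounded. This forces us to split into more than two parts at each level. We cannot afford to guess all these cut points together, so we choose them by a greedy dynamic program.

\subsection{Prices and Cheap Sets}

We first assign to every arc a price, which measures the number of bits needed to specify it within an interval. Let $\Lambda=2\ln N+3$.

\begin{lemma}
\label{lem:price}
For every interval $I=[s,t]$ we can compute, in polynomial time, non-negative integer prices $\pi_I(v)$ for $v\in I$, such that
\begin{enumerate}
\item $\pi_I(s)=\pi_I(t)=0$;
\item for every $j$, at most $\Lambda 2^j$ arcs have price $j$;
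\item every interval $A\subseteq I$ contains an arc of price at most $1+\log|I|-\log|A|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $0\le j\le\lceil\log|I|\rceil$, and consider the intervals $A\subseteq I$ with $|A|\ge 2^{-j}|I|$. There are at most $N^2$ of them. For any subfamily, some arc of $I$ belongs to at least a $2^{-j}$ fraction of its members. Choosing such arcs greedily gives a set $H_j$ of at most $2^{j+1}\ln N+1$ arcs that meets all of these intervals.

Give $s$ and $t$ price $0$, and give any other arc $v$ the least $j$ with $v\in H_j$. Such a $j$ exists, because $\{v\}$ is an interval. The three properties follow.
\end{proof}

From now on the prices are fixed, as is an integer $K\ge2$. We define recursively when a set $Q\subseteq U$ is {\em $(\ell,\beta)$-cheap} for an interval $I=[s,t]$. The empty set is always cheap. A non-empty set $Q$ is $(\ell,\beta)$-cheap if $\beta\ge0$ and one of the following holds.
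\begin{itemize}
\item $\ell=0$, and $Q=U(v)$ for some $v\in I$.
\item $\ell\ge1$, and there are arcs $s=x_0\preceq x_1\preceq\dots\preceq x_K=t$ and sets $Q_1,\dots,Q_K$ with union $Q$, such that each $Q_j$ is $(\ell-1,\ \beta-\pi_I(x_{j-1})-\pi_I(x_j))$-cheap for $[x_{j-1},x_j]$.
\end{itemize}
We call $\beta$ the {\em allowance}. Each part pays only for its own two endpoints.

\subsection{A Structural Theorem}

The next theorem does not involve the function $f$.

\begin{theorem}
\label{thm:structure}
Let $a,h,k$ be positive integers with $K^h\ge 2k$ and $K^a\ge 8h$, and let
\[
\beta=2h+\lceil 48(a+2)\log N\rceil .
\]
Let $O$ be a set of at most $k$ elements on a source--sink path, and let $p$ be non-negative weights on $O$. Then there is a set $Q\subseteq O$ with $p(Q)\ge p(O)/8$ that is $(h,\beta)$-cheap for some interval.
\end{theorem}

\begin{proof}
We may assume that $p(O)>0$. Let $H=K^h$. For each $o\in O$ choose an arc of the path that carries it. List these arcs in path order, repeating the arc of $o$ exactly $\lfloor Hp(o)/p(O)\rfloor$ times. This gives a sequence
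\[
z_1\preceq z_2\preceq\dots\preceq z_M,\qquad H/2\le H-k\le M\le H .
\]
Extend it to all integer positions by setting $z_i=\bot$ for $i\le0$ and $z_i=\top$ for $i>M$. For integers $c$ and $b\ge0$, define
\[
A(c,b)=[z_c,z_{c+b}],\qquad \psi(b)=\sum_{c\in\mathbb Z}\log|A(c,b)| .
\]
Only the terms with $1-b\le c\le M$ can be non-zero. Thus $\psi$ is non-decreasing, and
\begin{equation}
\label{eq:psi}
0\le\psi(b)\le (M+b)\log N .
\end{equation}

Choose $\theta$ uniformly from $\{0,\dots,K^{h+a}-1\}$. For $0\le\ell\le h$, an {\em $\ell$-block} is a set of positions $\{c+1,\dots,c+K^\ell\}$ with $c\equiv\theta\pmod{K^\ell}$. Its {\em endpoints} are $c$ and $c+K^\ell$. If $\ell\ge1$, the block is the union of $K$ blocks of level $\ell-1$. We call their endpoints $c_j=c+jK^{\ell-1}$, for $0\le j\le K$, the {\em cuts} of the block.

For $\ell\ge1$, an $\ell$-block is {\em regular} if neither of its endpoints is congruent to $\theta$ modulo $K^{\ell+a}$. It is {\em live} if it is regular and so are all the blocks that contain it. Finally, let $\gamma_j=\lfloor K^{j-a}\rfloor$. This is the length of the stretch that we give up between consecutive $j$-blocks.

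\begin{claim}
\label{cl:portals}
We can assign an arc $x(c)$ to each cut $c$ of a live block so that the following holds. If a live $\ell$-block has cuts $c_0<\dots<c_K$, then
\begin{equation}
\label{eq:order}
x(c_{j-1})\preceq z_{c_j}\preceq x(c_j)\qquad(1\le j\le K),
\end{equation}
and, with $I=[x(c_0),x(c_K)]$,
\begin{equation}
\label{eq:price}
\pi_I(x(c_j))\le 1+\log|A(c_0,2K^\ell)|-\log|A(c_j,\gamma_{\ell-1})|\qquad(0\le j\le K).
\end{equation}
\end{claim}

\begin{proof}
Let $\lambda(c)$ be the largest $j\le h$ with $c\equiv\theta\pmod{K^j}$. We proceed from level $h$ downwards, and always choose $x(c)\in A(c,\gamma_{\lambda(c)})$. For the endpoints of $h$-blocks, set $x(c)=z_c$.

Consider a live $\ell$-block. The arcs $x(c_0)$ and $x(c_K)$ are already chosen. By regularity, $\lambda(c)\le\ell+a-1$ for $c\in\{c_0,c_K\}$, so $\gamma_{\lambda(c)}\le K^{\ell-1}$. Hence both endpoints satisfy
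\begin{equation}
\label{eq:near}
z_c\preceq x(c)\preceq z_{c+K^{\ell-1}} .
\end{equation}
It follows that $[z_{c_1},z_{c_K}]\subseteq I\subseteq A(c_0,2K^\ell)$.

An inner cut $c_j$, with $0<j<K$, has $\lambda(c_j)=\ell-1$ and has no arc yet. Since $\gamma_{\ell-1}\le K^{\ell-1}$, we have $A(c_j,\gamma_{\ell-1})\subseteq[z_{c_1},z_{c_K}]\subseteq I$. Let $x(c_j)$ be an arc of least price $\pi_I$ in $A(c_j,\gamma_{\ell-1})$. Now (\ref{eq:near}) holds for all cuts of the block, which gives (\ref{eq:order}).

For inner cuts, (\ref{eq:price}) follows from Lemma~\ref{lem:price}. For $j\in\{0,K\}$ the price is $0$, and (\ref{eq:price}) holds because $A(c_j,\gamma_{\ell-1})\subseteq A(c_0,2K^\ell)$.
\end{proof}

Fix a position $i\in\mathbb Z$ and a level $1\le\ell\le h$. Let $c$ be the left endpoint of the $\ell$-block containing $i$, and let $c',c''$ be the endpoints of the $(\ell-1)$-block containing $i$. Define
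\[
D_\ell(i)=2\log|A(c,2K^\ell)|-\log|A(c',\gamma_{\ell-1})|-\log|A(c'',\gamma_{\ell-1})|,
\qquad D(i)=\sum_{\ell=1}^h D_\ell(i).
\]
These quantities are defined whether or not the blocks are live. They are non-negative, since the last two intervals are contained in the first.

\begin{claim}
\label{cl:average}
$\sum_{i=1}^M E[D(i)]\le 12(a+2)M\log N$.
\end{claim}

\begin{proof}
As $D(i)\ge0$, it suffices to bound the sum over all $i\in\mathbb Z$. The distributions of $i-c$, $i-c'$ and $i-c''$ do not depend on $i$. Therefore
\[
\sum_{i\in\mathbb Z}E[D(i)]=2\sum_{\ell=1}^h\left(\psi(2K^\ell)-\psi(\gamma_{\ell-1})\right).
\]
We have $2K^\ell\le K^{\ell+1}=\gamma_{\ell+a+1}$. So the positive term of level $\ell$ is cancelled by the negative term of level $\ell+a+2$, whenever that level exists. At most $a+2$ positive terms remain. By (\ref{eq:psi}), each of them is at most $\psi(2H)\le 3H\log N\le 6M\log N$.
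\end{proof}

Call a position $i\in\{1,\dots,M\}$ {\em good} if its blocks of levels $1,\dots,h$ are all regular and $D(i)\le48(a+2)\log N$.

If $c$ is the left endpoint of the $\ell$-block containing $i$, then $(c-\theta)/K^\ell$ is uniform modulo $K^a$. So this block is irregular with probability at most $2/K^a$, and the first condition fails with probability at most $2h/K^a\le1/4$. By Claim~\ref{cl:average} and Markov's inequality, the expected number of positions that fail the second condition is at most $M/4$.

We can thus fix $\theta$ for which at least $M/2\ge H/4$ positions are good. The positions $1,\dots,M$ meet at most two $h$-blocks. One of them, say $B^*$, contains at least $H/8$ good positions.

For a block $B\subseteq B^*$, let $Q_B$ be the set of elements carried by the arcs $z_i$, over the good positions $i\in B$. Let $Q=Q_{B^*}$. An element $o$ occupies at most $Hp(o)/p(O)$ positions, so $p(Q)\ge p(O)/8$.

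It remains to show that $Q$ is cheap. Give $B^*$ the allowance $\beta$. If a block $B$ of positive level contains a good position, then it is live. We split it at the arcs $x(c_0),\dots,x(c_K)$ of Claim~\ref{cl:portals}, and pass allowances to its parts as in the definition of cheap sets.

By (\ref{eq:price}), the prices paid on the way down to a good position $i$ add up to at most $2h+D(i)\le\beta$. Hence every block with $Q_B\ne\emptyset$ receives a non-negative allowance. For a good position $i$, applying (\ref{eq:order}) to its $1$-block gives $z_i\in[x(i-1),x(i)]$, as required at level $0$. By induction on the level, each $Q_B$ is cheap, with its allowance, for the interval between the arcs of its endpoints. In particular, $Q$ is $(h,\beta)$-cheap.
\end{proof}

\subsection{Competing with Cheap Sets}

We now give a procedure that does well against every cheap set. To prepare for the non-monotone case, we allow each evaluation of $f$ to have an additive error of at most $\eta\ge0$. With exact values, $\eta=0$.

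\medskip
\noindent{\bf Procedure $\Search(s,t,X,\ell,\beta)$}\\
{\bf Input:} An interval $I=[s,t]$, a set $X\subseteq U$, a level $\ell$ and an allowance $\beta$.
\begin{enumerate}
\item If $\beta<0$, return $\emptyset$.
\item If $\ell=0$, find $v\in I$ that maximizes $f(X\cup U(v))$. Return $U(v)$ if this value exceeds $f(X)+2\eta$, and $\emptyset$ otherwise.
\item Set $S_0(v)=\emptyset$ for all $v\in I$. For $j=1,\dots,K$ and each $v\in I$:
\begin{enumerate}
\item For each $u\in[s,v]$, compute
\[
R_j(u,v)=\Search\big(u,\ v,\ X\cup S_{j-1}(u),\ \ell-1,\ \beta-\pi_I(u)-\pi_I(v)\big).
\]
\item Among the sets $S=S_{j-1}(u)\cup R_j(u,v)$, let $S_j(v)$ be one that maximizes $f(X\cup S)$.
\end{enumerate}
\item Return $S_K(t)$.
\end{enumerate}
By induction, $S_j(v)$ is achievable in $[s,v]$, so the output is achievable in $[s,t]$.

\begin{lemma}
\label{lem:time}
For $\beta\ge0$, running $\Search(s,t,X,\ell,\beta)$ involves at most $(5K\Lambda^2)^\ell4^\beta$ calls with a non-negative allowance.
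\end{lemma}

\begin{proof}
This is clear for $\ell=0$. By Lemma~\ref{lem:price}, at most $\Lambda^22^{i+j}$ pairs $(u,v)$ have prices $i$ and $j$. Each pair is used $K$ times. By induction, the number of calls is at most
\[
1+K\sum_{i,j\ge0}\Lambda^22^{i+j}(5K\Lambda^2)^{\ell-1}4^{\beta-i-j}
=1+4K\Lambda^2(5K\Lambda^2)^{\ell-1}4^\beta\le(5K\Lambda^2)^\ell4^\beta .
\]
\end{proof}

Let $r_\ell=1+\ell(K-1)$. The next lemma does not need monotonicity.

\begin{lemma}
\label{lem:search}
Let $S$ be the output of $\Search(s,t,X,\ell,\beta)$.
\begin{enumerate}
\item[(a)] For every $Z\supseteq X$ we have $f_Z(S)\le f_X(S)$. In particular, $f_X(S)\ge0$.
\item[(b)] If $Q$ is $(\ell,\beta)$-cheap for $[s,t]$, then there is a set $Y\supseteq Q$ such that, for every $Z\supseteq X$,
\[
f_Z(Y)\le r_\ell\left(f_X(S)+4(2K)^\ell\eta\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call $S$ {\em safe} for $X$ if $f_Z(S)\le f_X(S)$ for all $Z\supseteq X$. Taking $Z=X\cup S$ shows that a safe set has $f_X(S)\ge0$.

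The empty set is safe. An element returned in Step 2 has a positive true marginal value, so it is safe by submodularity. If $T$ is safe for $X$ and $R$ is safe for $X\cup T$, then
\[
f_Z(T\cup R)=f_Z(T)+f_{Z\cup T}(R)\le f_X(T)+f_{X\cup T}(R)=f_X(T\cup R).
\]
By induction on $\ell$ and $j$, all the sets $S_j(v)$ are safe for $X$.

(b) If $Q=\emptyset$, take $Y=\emptyset$. Otherwise we use induction on $\ell$. For $\ell=0$, take $Y=Q$. Then $f_Z(Q)\le\max\{0,f_X(Q)\}\le f_X(S)+4\eta$, by the choice made in Step 2.

Let $\ell\ge1$, and let $x_j$ and $Q_j$ be as in the definition of a cheap set. Write
\[
T_j=S_j(x_j),\qquad \alpha_j=f_X(T_j),\qquad \delta_j=f_{X\cup T_{j-1}}\big(R_j(x_{j-1},x_j)\big).
\]
Then $\alpha_0=0$ and $\alpha_K=f_X(S)$, and $\delta_j\ge0$ by (a). The set $T_{j-1}\cup R_j(x_{j-1},x_j)$ is one of the candidates for $T_j$, so $\alpha_j\ge\alpha_{j-1}+\delta_j-2\eta$. Setting $W=f_X(S)+2K\eta$, we get
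\[
\alpha_j\le W\ \mbox{ for all } j,\qquad\mbox{and}\qquad \sum_{j=1}^K\delta_j\le W .
\]

Let $Y_j\supseteq Q_j$ be the set given by the induction hypothesis for the call that computes $R_j(x_{j-1},x_j)$. Let $Y$ be the union of
\[
Y_1,\ T_1,\ Y_2,\ T_2,\ \dots,\ T_{K-1},\ Y_K ,
\]
and add these sets to $Z$ in this order. Since $T_j$ is safe for $X$, adding it increases $f$ by at most $\alpha_j$. When $Y_j$ is added, the current set contains $X\cup T_{j-1}$, so the increase is at most $r_{\ell-1}(\delta_j+4(2K)^{\ell-1}\eta)$. Altogether,
\[
f_Z(Y)\le (K-1)W+r_{\ell-1}\left(W+2(2K)^\ell\eta\right)\le r_\ell\left(f_X(S)+4(2K)^\ell\eta\right).
\]
\end{proof}

\subsection{A Polynomial Time Approximation Algorithm}

\noindent{\bf Approximation Algorithm for $\DP$ with No Budgets}\\
{\bf Input:} A program $G$, a function $f$ and an integer $a\ge1$.
\begin{enumerate}
\item For each $k=1,\dots,N$:
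\begin{enumerate}
\item Let $K=\lceil(8\log4k)^{1/a}\rceil$, let $h$ be the least integer with $K^h\ge2k$, and let $\beta$ be as in Theorem~\ref{thm:structure}.
\item Run $\Search(s,t,\emptyset,h,\beta)$ for all $s\preceq t$.
\end{enumerate}
\item Output the most valuable of the returned sets, with a path that carries it.
\end{enumerate}

We have $K\ge2$ and $h\le\log4k$, so $K^a\ge8h$ and Theorem~\ref{thm:structure} applies. Moreover,
\begin{equation}
\label{eq:r}
r_h\le1+\log(4k)\,(8\log4k)^{1/a}\le9\rho_a(k).
\end{equation}

\begin{lemma}
\label{lem:poly}
The algorithm runs in time $N^{O(a)}$.
\end{lemma}

\begin{proof}
Apart from its recursive calls with a non-negative allowance, each call takes polynomial time. By Lemma~\ref{lem:time}, it suffices to bound $(5K\Lambda^2)^h4^\beta$.

Since $K^h<2kK=O(N^2)$ and $K\ge2$, both $(5K)^h$ and $4^{2h}$ are $N^{O(1)}$. Hence $4^\beta=N^{O(a)}$. Finally, using $h\le K^a$,
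\[
\Lambda^h\le h!\,e^{\Lambda}\le K^{ah}e^3N^2=N^{O(a)} .
\]
\end{proof}

This brings us to the main result.

\begin{theorem}
\label{thm:main}
For every integer $a\ge1$ there is an algorithm for $\DP$ without budgets that runs in time $N^{O(a)}$ and outputs a solution $S$ with the following guarantee, for every $k\ge1$ and every solution $O$ with $|O|\le k$.
\begin{enumerate}
\item If $f$ is monotone, the algorithm is deterministic and $f(S)\ge f(O)/(72\rho_a(k))$.
\item For general non-negative submodular $f$, it is randomized and $E[f(S)]\ge f(O)/(1152\rho_a(k))$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $k\le N$, that every element of $U$ is on some arc, and that no subset of $O$ is more valuable than $O$. Apply Theorem~\ref{thm:structure} with the weights of Lemma~\ref{lem:weights}. This gives a set $Q$ with $f(Q)\ge f(O)/8$ that is $(h,\beta)$-cheap for some interval $[s,t]$. We consider the run of $\Search$ for this $k$ and this interval, and denote its output by $S$.

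Suppose that $f$ is monotone, and take $\eta=0$. Lemma~\ref{lem:search}, with $Z=X=\emptyset$, gives $Y\supseteq Q$ with $f(Y)-f(\emptyset)\le r_h(f(S)-f(\emptyset))$. Since $r_h\ge1$ and $f(\emptyset)\ge0$,
\[
r_hf(S)\ge f(Y)\ge f(Q)\ge f(O)/8 .
\]
The first part now follows from (\ref{eq:r}).

For general $f$, let $R$ be a uniformly random subset of $U$, and define $\tilde f(T)=E[f(T\cap R)]$. This function is non-negative and submodular. Feige et al.\ \cite{FMV} proved that, for a non-negative submodular function, a uniformly random subset of the ground set has expected value at least a quarter of the maximum. Applied to the ground set $Y$, this gives
\[
\tilde f(Y)\ge f(Q)/4\ge f(O)/32\qquad\mbox{for every } Y\supseteq Q .
\]

Let $\mu$ be the largest value of $f$ on a set of size at most one. We add this set to the candidates, so we may assume that $\mu<f(O)$. By Lemma~\ref{lem:basic}(a), all values of $f$ lie in $[0,N\mu]$.

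We run $\Search$ on $\tilde f$ with $\eta=\mu/(256\,r_h(2K)^h)$, and estimate each value of $\tilde f$ from fresh samples. Here $N\mu/\eta=N^{O(1)}$, and there are $N^{O(a)}$ evaluations. By Hoeffding's inequality, $aN^{O(1)}$ samples per evaluation make all errors at most $\eta$ with probability at least $1/2$. In that event, Lemma~\ref{lem:search} yields, as above,
\[
r_h\tilde f(S)\ge\tilde f(Y)-\mu/64\ge f(O)/64 .
\]
We replace each returned set by a uniformly random subset of it, and output the best candidate under $f$. Its expected value is at least $f(O)/(128\,r_h)$, and (\ref{eq:r}) completes the proof.
\end{proof}

\section{Adding Knapsack Constraints}
\label{sec:knap}

The ratio in Theorem~\ref{thm:main} does not depend on the number of states, so we can afford to record costs in the state. For $d\ge2$ and costs written in binary, deciding whether a feasible path exists is NP-hard, as it includes Partition. Some relaxation is therefore unavoidable in that case. Running times below count arithmetic operations and oracle calls.

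\begin{theorem}
\label{thm:knap}
Consider a feasible instance of $\DP$ with $d\ge1$ budgets, and let $a\ge1$. In each of the following cases we can find a solution of value $\Omega(f(O)/\rho_a(k))$, for every feasible solution $O$ with at most $k$ elements. For non-monotone $f$ the algorithm is randomized and the value is in expectation.
\begin{enumerate}
\item[(i)] For integer costs and budgets: a feasible solution, in time $(N\prod_r(L_r+1))^{O(a)}$.
\item[(ii)] For any $0<\eps\le1$: a solution of cost at most $(1+\eps)\bL$, in time $(N/\eps)^{O(ad)}$.
\item[(iii)] For $d=1$: a feasible solution, in time $N^{O(a)}$.
\item[(iv)] If costs are charged to the elements of $S$ instead of the arcs: a feasible solution, in time $N^{O(ad)}$, with the value divided by a further factor $3d+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take a vertex $(v,\bar b)$ for each vertex $v$ and each integer vector $0\le\bar b\le\bL$. For each arc $(u,v)$ of cost $\bar c$, add arcs from $(u,\bar b)$ to $(v,\bar b+\bar c)$ that carry the same element. Start at the source with $\bar b=0$, and join all copies of the sink to a new sink. The paths of the new program correspond to the feasible paths of $G$. Now apply Theorem~\ref{thm:main}.

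(ii) If $L_r=0$, delete the arcs with positive cost in dimension $r$ and drop that dimension. Otherwise replace each cost $c_r$ by $\lfloor c_rN/(\eps L_r)\rfloor$ and the budget by $\lfloor N/\eps\rfloor$. Feasible paths remain feasible. A path has at most $N$ arcs, so a path that is feasible after rounding has true cost at most $(1+\eps)\bL$. Now apply (i).

(iii) We adapt the excess argument used for orienteering in \cite{BBCM}. Let $s_0$ and $t_0$ be the source and the sink, and let $\dist$ denote the cost of a cheapest path. The {\em excess} of a path from $u$ to $v$ is its cost minus $\dist(u,v)$.

Assume that no subset of $O$ is more valuable than $O$. Place the weight of each element, from Lemma~\ref{lem:weights}, on one arc that carries it in the feasible path of $O$. Write this path as $P_1,e,P_2$, where $e$ is an arc and each $P_i$ has at most half of the weight.

If $e$ has at least a quarter of the weight, then its element alone has value at least $f(O)/4$. We cover this case by trying the cheapest path through every arc. Otherwise, each $P_i$ has at least a quarter of the weight, and so carries a subset of $O$ of value at least $f(O)/4$.

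Of $P_1$ and $P_2$, take the one with the smaller excess $\xi$, and suppose that it leads from $u$ to $v$. Replacing both $P_1$ and $P_2$ by cheapest paths saves at least $2\xi$. Hence
\[
\Delta:=L-\dist(s_0,u)-\dist(u,v)-\dist(v,t_0)\ge2\xi .
\]
We try all pairs $u,v$ with $\Delta\ge0$. In the program formed by the $u$--$v$ paths, give each arc $(x,y)$ of cost $c$ the new cost $\dist(u,x)+c-\dist(u,y)\ge0$. The new cost of a path is its excess. Apply (ii) with budget $\Delta/2$ and $\eps=1$. The resulting path has excess at most $\Delta$, so extending it by cheapest paths gives a feasible solution.

(iv) Erase the elements that violate a budget on their own. Give each arc the cost of the element that it carries, and add a parallel arc with no element and no cost. Then (ii) yields a set $S$ of cost at most $2\bL$.

Split $S$ into singletons, and merge two parts as long as some such union is feasible. At the end, at most one part has cost at most $\bL/2$. Every other part costs more than $L_r/2$ in some dimension $r$, and there are at most three such parts per dimension. By Lemma~\ref{lem:basic}(a), the best part has value at least $f(S)/(3d+1)$.
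\end{proof}

We now turn to routing problems.

\begin{theorem}
\label{thm:orient}
For every fixed $a\ge1$ there is a deterministic polynomial time $\Omega(1/\rho_a(k))$-approximation for $s$--$t$ orienteering with a monotone submodular objective, in directed graphs with non-negative lengths. Here $k$ is the least number of vertices on an optimal walk that attain its value.
\end{theorem}

\begin{proof}
Let the graph have $n$ vertices. Form a layer $\{s\}$, then $n$ layers that are copies of the vertex set, and then a layer $\{t\}$. Whenever $v$ is reachable from $u$, join the copy of $u$ in each layer to the copy of $v$ in the next. This arc has cost $\dist(u,v)$ and carries $v$.

Given a walk, list its vertices in order of first visit, and pad the list with repetitions. This gives a path of no greater cost. Conversely, every path expands to a walk of the same cost. Now apply Theorem~\ref{thm:knap}(iii).
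\end{proof}

\begin{theorem}
\label{thm:group}
For every fixed $a\ge1$, the following problems with $g$ groups of vertices and non-negative edge lengths have deterministic polynomial time algorithms with approximation factor $O((\log4g)^{2+1/a})$: finding a shortest closed walk that meets every group in a directed graph, and finding a cheapest tree that meets every group in an undirected graph.
\end{theorem}

\begin{proof}
For the first problem, guess a vertex $s$ of an optimal walk, and let $c^*$ be the length of that walk. Let $\Delta$ be the maximum, over the groups, of the length of a shortest round trip from $s$ to the group. Since $\Delta\le c^*\le g\Delta$, we can guess a budget $L\in[c^*,2c^*]$ among $O(\log 2g)$ values.

Apply Theorem~\ref{thm:orient} with $t=s$ and with the function that counts the groups not met so far. Here $k\le g$, so the walk that we find meets an $\Omega(1/\rho_a(g))$ fraction of these groups. After $O(\rho_a(g)\log4g)$ rounds every group is met, and we concatenate the walks.

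For the second problem, doubling an optimal tree gives a closed walk, and the edges of any closed walk contain a tree on the same vertices.
\end{proof}

\section{Programs of Bounded Width}
\label{sec:width}

In this section $f$ is monotone and there are no budgets. A program is {\em layered} if its vertices are divided into layers, with the source alone in the first layer and the sink alone in the last, and every arc leads from one layer to the next. Parallel arcs are allowed. The program has {\em width} at most $w$ if every other layer has at most $w$ vertices. For a path $P$ we write $f_X(P)$ for $f_X(U(P))$.

\subsection{A Local Search Algorithm}

The current path occupies one vertex in each layer. A detour from it therefore lies in a program of smaller width, and can be optimized recursively. For $w=1$ this is the local search of Fisher et al.\ \cite{FNW}. Fix $0<\delta\le1$.

\medskip
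\noindent{\bf Procedure $\Local(G,X)$}\\
{\bf Input:} A layered program $G$ in which every arc is on a source--sink path, and a set $X\subseteq U$.
\begin{enumerate}
\item Let $P$ be a source--sink path through an arc $e$ that maximizes $f_X(U(e))$, and let $\mu$ be this maximum. If $\mu=0$ or $G$ has only two layers, return $P$.
\item For each pair of vertices $u$ before $v$ on $P$, let $G_{uv}$ be the union of the $u$--$v$ paths whose inner vertices avoid $P$. If it is non-empty, compute $R_{uv}=\Local(G_{uv},X\cup U(P))$.
\item If, for some pair, replacing the $u$--$v$ segment of $P$ by $R_{uv}$ raises $f_X(P)$ by at least $\delta\mu/N$, make this replacement and go to Step 2. Otherwise return $P$.
\end{enumerate}

\begin{theorem}
\label{thm:local}
For every fixed $w\ge1$ and $\eps>0$ there is a deterministic polynomial time $(\frac1{w+1}-\eps)$-approximation for $\DP$ with a monotone objective and no budgets, on layered programs of width at most $w$.
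\end{theorem}

\begin{proof}
Let $\kappa_0=1$ and $\kappa_w=1+(1+\delta)\kappa_{w-1}$. We show by induction on $w$ that the output $P$ satisfies $f_X(P^*)\le\kappa_wf_X(P)$ for every source--sink path $P^*$. If the procedure stops in Step 1, then $P$ is optimal. This includes the case $w=0$.

Otherwise, cut $P$ and $P^*$ at their common vertices into segments $P_1,\dots,P_m$ and $P^*_1,\dots,P^*_m$, where $m\le N$. Each $P^*_j$ lies in one of the programs $G_{uv}$, which has width at most $w-1$. Let $R_j$ be the path computed for that program in the last round. Writing $X'=X\cup U(P)$, the induction hypothesis gives $f_{X'}(P^*_j)\le\kappa_{w-1}f_{X'}(R_j)$.

Let $E_j$ be the set of elements that appear on $P_j$ and nowhere else on $P$. These sets are disjoint. By Lemma~\ref{lem:basic}(b), replacing $P_j$ by $R_j$ gives a path of value at least $f_X(U(P)\setminus E_j)+f_{X'}(R_j)$. As this replacement was rejected,
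\[
f_{X'}(R_j)\le f_X(P)-f_X(U(P)\setminus E_j)+\delta\mu/N .
\]
We sum over $j$, and use Lemma~\ref{lem:basic}(c) and $\mu\le f_X(P)$. This gives $\sum_jf_{X'}(R_j)\le(1+\delta)f_X(P)$. By monotonicity and Lemma~\ref{lem:basic}(a),
\[
f_X(P^*)\le f_X(P)+\sum_jf_{X'}(P^*_j)\le\kappa_wf_X(P).
\]

Since $\kappa_w\le(w+1)(1+\delta)^w$, the stated ratio follows by taking $X=\emptyset$ and a small constant $\delta$. The value $f_X(P)$ never exceeds $N\mu$, so there are at most $N^2/\delta$ rounds, each with $O(N^2)$ recursive calls. The running time is $(N/\delta)^{O(w)}$.
\end{proof}

A fixed monadic second-order constraint on graphs of bounded pathwidth translates into a program of bounded width \cite{Co}. On these graphs, Theorem~\ref{thm:local} improves the logarithmic ratio of \cite{IMR} to a constant.

\subsection{A Lower Bound}

We nest the hidden partition argument of \cite{FMV,MSV}, in the spirit of the recursive construction of \cite{HK}. Each level of nesting adds only one state per layer.

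\begin{theorem}
\label{thm:lower}
Consider randomized algorithms for $\DP$ with a monotone objective and no budgets.
\begin{enumerate}
\item For fixed $w\ge2$ and $\eps>0$, a $(\frac4{w+3}+\eps)$-approximation on layered programs of width at most $w$ requires $\exp(\Omega(N^{1/(w-1)}))$ value queries.
\item On general programs, polynomially many queries cannot give a ratio better than $O(\log\log k/\log k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an integer $m$ and $0<\delta\le1$. Let $G_0$ be a single arc that carries one element. The program $G_h$ is a series of $m$ gadgets, each with two internally disjoint branches. Branch $0$ is a copy of $G_{h-1}$, followed by a path of the same length with no elements. Branch $1$ has the same two parts in the opposite order. All copies use distinct elements, and $U^{j,b}$ denotes the elements in branch $b$ of gadget $j$.

By induction, $G_h$ has at most $h+1$ vertices in each layer. It has $n=(2m)^h$ elements and $N=(h+1)n$ arcs, and every source--sink path carries $k=m^h$ elements.

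For $x,y\in[0,1]$ define
\[
\Phi(x,y)=x+y-\frac{(x+y)^2}4+\frac{\tau(x-y)^2}4,
\qquad \tau(z)=\mathrm{sign}(z)\max\{|z|-\delta,0\}.
\]
Then $\partial\Phi/\partial x=1-(x+y)/2+\tau(x-y)/2\ge1-\max\{x,y\}\ge0$. As $\tau$ is non-decreasing and $1$-Lipschitz, this derivative is non-increasing in both variables. The same holds for $\partial\Phi/\partial y$, by symmetry. Also, $\Phi(0,0)=0$ and $\Phi(1,1)=1$.

We define a random function $f_h$ and a fixed function $\bar f_h$. For $h=0$, both are the indicator of the single element. For $h\ge1$, take independent uniform bits $\sigma_1,\dots,\sigma_m$ and independent copies $f^{j,b}$ of $f_{h-1}$ on the sets $U^{j,b}$. Let $\bar f^{j,b}$ be the copy of $\bar f_{h-1}$ on $U^{j,b}$. Set
\[
f_h(S)=\Phi\Big(\frac1m\sum_jf^{j,\sigma_j}(S),\ \frac1m\sum_jf^{j,1-\sigma_j}(S)\Big),
\]
and
\[
\bar f_h(S)=z-\frac{z^2}4,\qquad\mbox{where } z=\frac1m\sum_{j,b}\bar f^{j,b}(S).
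\]
Both functions take values in $[0,1]$, and both are monotone and submodular. Indeed, adding an element raises one argument of the outer function, by an amount that can only shrink as $S$ grows. The derivatives of the outer function are non-negative and non-increasing. We need three further facts.

First, $\Phi(x,0)\ge(1-\delta/2)x$. Hence the path that follows the hidden bits at all levels has $f_h$-value at least $1-h\delta/2$.

Second, a path uses one branch of each gadget. So the largest $\bar f_h$-value $\nu_h$ of a path satisfies
\[
\nu_h\le\nu_{h-1}-\frac{\nu_{h-1}^2}{4}\le\frac{\nu_{h-1}}{1+\nu_{h-1}/4}.
\]
Since $\nu_0=1$, we get $\nu_h\le4/(h+4)$.

Third, fix a set $S$. By induction, $f_h(S)=\bar f_h(S)$ unless, at some node of the recursion,
\[
\Big|\frac1m\sum_j(-1)^{\sigma_j}\big(\bar f^{j,0}(S)-\bar f^{j,1}(S)\big)\Big|>\delta .
\]
There are fewer than $n$ nodes with hidden bits. By Hoeffding's inequality, $\Pr[f_h(S)\ne\bar f_h(S)]\le2ne^{-\delta^2m/2}$.

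Now take an algorithm that makes at most $q$ queries, fix its random choices, and run it on $\bar f_h$. Count its output as one more query. These $q+1$ sets do not depend on the hidden bits. If $f_h$ agrees with $\bar f_h$ on all of them, then the run on $f_h$ is identical. So the expected value of the algorithm on $f_h$ is at most
\[
\frac4{h+4}+2n(q+1)e^{-\delta^2m/2},
\]
while the optimum is at least $1-h\delta/2$.

For the first part, take $h=w-1$ and $\delta=\eps/h$, and let $m$ grow. For the second, take $\delta=1/h$ and $m=h^4$, and let $h$ grow. Then $\log N$ and $\log k$ are both $\Theta(h\log h)$, and $e^{-\delta^2m/2}=e^{-h^2/2}=N^{-\omega(1)}$. For polynomial $q$, the ratio is therefore $O(1/h)=O(\log\log k/\log k)$.
\end{proof}

\section{Discussion}

We have shown that quasi-polynomial time is not needed for a nearly logarithmic approximation over the paths of a dynamic program. The exponent in our running time is large, and we made no attempt to optimize it.

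We do not obtain the ratio $\Omega(1/\log k)$ itself in polynomial time. For that ratio our algorithm takes time $N^{O(\log\log N)}$. For programs of fixed width, a factor of almost $4$ remains between Theorems~\ref{thm:local} and~\ref{thm:lower}.

Finally, our argument is specific to paths. It relies on the fact that any arc between the two ends of a stretch can replace the whole stretch. We know of no counterpart for dynamic programs whose solutions are trees, so our results do not cover directed Steiner tree.

\appendix

\section{Standard Properties of Submodular Functions}

Throughout this appendix, $f$ is non-negative and submodular.

\begin{lemma}
\label{lem:weights}
Suppose that no subset of $O$ is more valuable than $O$. Then there are non-negative weights $p$ on $O$ such that, for every $Q\subseteq O$ and $0\le\alpha\le1$, if $p(Q)\ge\alpha p(O)$ then $f(Q)\ge\alpha f(O)$.
\end{lemma}

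\begin{proof}
Order $O$ arbitrarily, and let $p(o)$ be the marginal value of $o$ given the earlier elements. By submodularity, $p(o)\ge f(O)-f(O\setminus\{o\})\ge0$. Adding the elements of $Q$ in the same order gives $f(Q)\ge f(\emptyset)+p(Q)$, with equality for $Q=O$. The lemma follows since $f(\emptyset)\ge0$.
\end{proof}

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[(a)] For $m\ge1$, we have $f(S_1\cup\dots\cup S_m)\le\sum_jf(S_j)$.
\item[(b)] If $f$ is monotone and $X\subseteq Z$, then $f_Z(S)\le f_X(S)$ for every $S$.
\item[(c)] If $f$ is monotone and $E_1,\dots,E_m$ are disjoint subsets of $S$, then
\[
\sum_j\big(f_X(S)-f_X(S\setminus E_j)\big)\le f_X(S).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Submodularity is equivalent to $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$. Part (a) follows by induction, as $f(A\cap B)\ge0$. For (b), take $A=X\cup S$ and $B=Z$, and note that $f(A\cap B)\ge f(X)$.

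For (c), remove $E_1,\dots,E_m$ from $S$ one after another. By (b), the $j$-th removal lowers $f_X$ by at least $f_X(S)-f_X(S\setminus E_j)$. The total decrease is at most $f_X(S)$.
\end{proof}

\end{document}
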